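\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,fullpage}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{remark}[definition]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\sK}{\mathsf{K}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newenvironment{proof}{\noindent Proof\quad}{\hfill$\square$\medskip}

\begin{document}

\title{Comparison theorem for Type-II BSVIEs with jumps\\ and necessity issues}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A backward stochastic Volterra integral equation (BSVIE) defines a dynamic risk measure only if its solution is monotone in the free term. We prove a pointwise comparison theorem for systems of BSVIEs with jumps whose driver may depend on the transposed integrands $Z(s,t)$ and $K(s,t,\cdot)$. For deterministic Lipschitz drivers we obtain an explicit necessary and sufficient condition for comparison on all horizons. Dependence on $Z(s,t)$ is then impossible, while dependence on $K(s,t,\cdot)$ is possible up to an exact threshold. For monotone scalar drivers with separated variables, comparison on one horizon is characterised by the positivity of a resolvent kernel.
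\end{abstract}

\paragraph{MSC(2010):} 60H20, 60H30, 45D05, 91B30.

\section{Introduction}

Let $(Y,Z)$ solve the backward stochastic differential equation (BSDE)
\[
Y(t)=-\xi+\int_t^T f(s,Z(s))ds-\int_t^T Z(s)dB(s),
\]
which is well posed for Lipschitz $f$ by Pardoux and Peng \cite{PP}. If $f$ is convex, then $\xi\mapsto Y(t)$ is a convex dynamic risk measure; see Rosazza Gianin \cite{RG}, and Quenez and Sulem \cite{QS} for equations with jumps. Both its monotonicity and its convexity come from the comparison theorem.

To measure the risk of a position which is a process, Yong \cite{Y07} replaced the BSDE by a BSVIE. With jumps, this equation reads
\begin{equation}\label{intro}
\begin{aligned}
Y(t)={}&\psi(t)+\int_t^T g\big(t,s,Y(s),Z(t,s),K(t,s,\cdot),Z(s,t),K(s,t,\cdot)\big)ds\\
&-\int_t^T Z(t,s)dB(s)-\int_t^T\!\int_{\R_0}K(t,s,\zeta)\tilde N(ds,d\zeta).
\end{aligned}
\end{equation}
It is of \emph{Type I} if the last two arguments of $g$ are absent, and of \emph{Type II} otherwise. For the M-solutions of Yong \cite{Y08}, these two arguments are the integrands at time $t$ in the martingale representation of $Y(s)$.

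For Type-I equations without jumps, Wang and Yong \cite{WY} proved comparison when the driver is nondecreasing in $y$. Agram \cite[Theorem 3.3]{A} treated scalar Type-I equations with jumps, with a slope in $K(t,s,\cdot)$ bounded below by $-1+\eps$. Popier \cite{Po} extended the Type-I results to general filtrations. Both \cite{WY} and \cite{Po} also treat some drivers which are not monotone in $y$, under a stronger ordering of the data that we do not consider.

Much less is known for Type II. Pointwise comparison was asserted in \cite{Y07} by a duality argument. Wang and Yong \cite{WY} corrected this statement. For a class of drivers free of $Z(t,s)$, they obtained an inequality between the quantities $\E[\int_t^TY(s)ds|\cF_t]$, and not between the solutions themselves. With jumps, the duality approach was followed by Lu \cite{Lu} and by Overbeck and R\"oder \cite{OR}, and Popier \cite{Po} proved a duality principle as a first step towards comparison. The pointwise statement \cite[Theorem 4.2]{Lu} admits the driver $g=Z(s,t)$, for which it fails by Theorem \ref{nec}(a) below.

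We show that jumps make pointwise comparison possible for Type-II equations, and we find its exact range. Our contributions are the following.
\begin{itemize}
\item Theorem \ref{main} is a pointwise comparison theorem for systems (\ref{intro}) with random Lipschitz drivers and an arbitrary L\'evy measure. It contains the theorem of \cite{A}.
\item Theorem \ref{nec} gives a necessary and sufficient condition on a deterministic Lipschitz driver for comparison on all horizons (Definition \ref{defC}). For a smooth scalar driver $g(t,s,y,z,k,p,q)$, the condition is
\begin{gather*}
\partial_yg\ge0,\qquad \partial_kg\ge-1,\qquad \partial_pg=0,\qquad \partial_qg\ge0,\\
\sup_{y,z,k}\int_{\R_0}\partial_qg\,d\nu\ \le\ \exp\Big(-\int_t^s\Gamma(t,r)dr\Big)\inf_{y,z,k}\partial_yg .
\end{gather*}
Here $\Gamma(t,r)=\sup\int\partial_kg(t,r,\cdot)d\nu$ if $g(t,r,\cdot)$ is free of $z$ and nondecreasing in $k$, and $\Gamma(t,r)=\infty$ otherwise.
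\item Theorem \ref{sep} gives a necessary and sufficient condition for comparison on the single horizon $T$, for monotone scalar drivers with separated variables.
\end{itemize}
The mechanism is that a nonnegative martingale cannot jump down by more than its current value. Hence $Y(s)\ge0$ forces $K(s,t,\cdot)\ge-\E[Y(s)|\cF_t]$, and growth of the driver in $y$ can compensate for this term. There is no such bound for $Z(s,t)$.

Section 2 contains the preliminaries and Section 3 the comparison theorem. Section 4 applies it to dynamic risk measures. The converse results are proved in Section 5.

\section{Preliminaries on BSVIEs with jumps}

Let $\mathbb F=(\cF_t)$ be the augmented filtration of a real Brownian motion $B$ and an independent Poisson random measure $N$ with L\'evy measure $\nu$ on $\R_0=\R\setminus\{0\}$. Let $\tilde N$ be the compensated measure, $\E_t=\E[\,\cdot\,|\cF_t]$ and $\triangle=\{(t,s):0\le t\le s\le T\}$. Vectors and matrices are ordered entrywise, and $(e_j)$ is the canonical basis of $\R^n$. Relations between processes hold $dt\otimes d\mathbb P$-a.e. We use the following spaces.
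\begin{itemize}
\item $H=\R\times L^2(\nu)$, with its Hilbert norm, and $\cH=\{(z,k)\in H:k\ge-1\}$. For a predictable process $V=(Z,K)$ with values in $H$ or $H^n$, we write
\[
\int V\,dW:=\int Z\,dB+\int\!\!\int_{\R_0}K\,d\tilde N .
\]
\item $\X=\R^n\times H^n\times H^n$, with elements $x=(y,v,w)$, where $v=(z,k)$ and $w=(p,q)$. For $h\in H$, the element $he_j\in H^n$ has $j$-th component $h$ and all others zero.
\item $L^2_{\cF_T}$ is the space of $\mathcal B([0,T])\otimes\cF_T$-measurable $\R^n$-valued $\psi$ with $\E\int_0^T|\psi(t)|^2dt<\infty$. Its subspace of progressive processes is $L^2_{\mathbb F}$. We put $\|\psi\|_\beta^2=\E\int_0^Te^{\beta t}|\psi(t)|^2dt$.
\item $L^2_H$ is the space of square integrable $U:[0,T]\times([0,T]\times\Omega)\to H^n$ which are measurable for the product of the Borel and the predictable $\sigma$-fields.
\end{itemize}
With $U=(Z,K)$, equation (\ref{intro}) becomes
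\begin{equation}\label{eq}
Y(t)=\psi(t)+\int_t^Tg(t,s,Y(s),U(t,s),U(s,t))ds-\int_t^TU(t,s)dW(s).
\end{equation}
An \emph{M-solution} is a pair $(Y,U)\in L^2_{\mathbb F}\times L^2_H$ which satisfies (\ref{eq}) for a.e.\ $t$, and
\begin{equation}\label{M}
Y(s)=\E Y(s)+\int_0^sU(s,t)dW(t)\quad\text{for a.e. }s.
\end{equation}
We always assume the following.
\begin{itemize}
\item[(i)] The driver $g:\triangle\times\X\times\Omega\to\R^n$ is measurable and progressive in $(s,\omega)$, and $\E\int_0^T(\int_t^T|g(t,s,0)|ds)^2dt<\infty$.
\item[(ii)] There is $L>0$ such that $|g(t,s,x)-g(t,s,x')|\le L|x-x'|$ for all $x,x'\in\X$.
\item[(iii)] The free term $\psi$ belongs to $L^2_{\cF_T}$.
\end{itemize}
Moving $\int_t^Tg(t,s,0)ds$ into the free term, we may and do assume that $g(t,s,0)=0$. Note that every pair $(Y,U)$ satisfying (\ref{M}) is an M-solution, for the free term defined by (\ref{eq}).

\begin{theorem}[see Ren \cite{Ren} and Popier \cite{Po}]\label{exist}
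Under (i)--(iii), equation (\ref{eq}) has a unique M-solution.
\end{theorem}

We shall use a standard BSDE estimate. Let $f(s,v)$ be progressive and $L$-Lipschitz in $v$. Let $P,P'$ be $\cF_t$-measurable, with $P=\xi+\int_t^Tf(s,V(s))ds-\int_t^TVdW$ and likewise for $(P',\xi',V')$, all terms being square integrable. It\^o's formula and Gronwall's lemma give
\begin{equation}\label{stab}
\E|P-P'|^2\le e^{L^2T}\,\E|\xi-\xi'|^2 .
\end{equation}
Two different drivers are handled by moving their difference into $\xi'$.

For $Y\in L^2_{\mathbb F}$, let $U^Y(s,t)$, $t<s$, be defined by (\ref{M}). For a.e.\ $t$, solve the BSDE
\begin{equation}\label{bsde}
P(r)=\psi(t)+\int_r^Tg(t,s,Y(s),V(s),U^Y(s,t))ds-\int_r^TVdW,\qquad r\in[t,T],
\end{equation}
and put $\Phi(\psi,Y)(t)=P(t)$. Theorem \ref{exist}, for a driver depending on $v$ only, shows that $\Phi(\psi,Y)\in L^2_{\mathbb F}$. The first component of the M-solution is the fixed point of $\Phi(\psi,\cdot)$. The next lemma uses the weighted norm argument of Wang and Shi \cite{WS}.

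\begin{lemma}\label{contr}
There is $C=C(L,T)$ such that, for all $\beta>0$,
\[
\|\Phi(\psi,Y)-\Phi(\psi',Y')\|_\beta\le C\|\psi-\psi'\|_\beta+C\beta^{-1/2}\|Y-Y'\|_\beta .
\]
In particular, the solution $Y$ of (\ref{eq}) is a Lipschitz function of $\psi$.
\end{lemma}

\begin{proof}
Put $\hat Y=Y-Y'$ and $\varphi(t,s)=|\hat Y(s)|+|U^{\hat Y}(s,t)|$. By (\ref{stab}), it suffices to estimate $\int_t^T\varphi(t,s)ds$. The Cauchy--Schwarz inequality and (\ref{M}) give
\[
\E\int_0^Te^{\beta t}\Big(\int_t^T\varphi\,ds\Big)^2dt\le\frac1\beta\,\E\int_0^Te^{\beta s}\int_0^s\varphi^2\,dt\,ds\le\frac{2(T+1)}\beta\|\hat Y\|_\beta^2 .
\]
The last assertion follows by taking $\beta$ large.
\end{proof}

\begin{lemma}\label{jump}
Let $X$ be a nonnegative c\`adl\`ag process with $dX=\varphi\,dr+(Z,K)dW$. Then $K(r,\zeta)\ge-X(r-)$, $dr\otimes d\nu\otimes d\mathbb P$-a.e. Thus $(Z,K)(r)\in\lambda\cH$ for every $\lambda>X(r-)$.
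\end{lemma}

\begin{proof}
At an atom $(r,\zeta)$ of $N$ we have $X(r-)+K(r,\zeta)=X(r)\ge0$. So the predictable set $\{X(r-)+K(r,\zeta)<0\}$ is a.s.\ not charged by $N$. Hence it is null for the compensator.
\end{proof}

\section{Comparison theorem for Type-II BSVIEs with jumps}

\begin{definition}\label{defC}
Let $u\in(0,T]$. The driver $g$ has property $(C_u)$ if, for any two M-solutions with free terms $\psi$ and $\psi'$,
\[
\psi'\ge\psi\text{ on }[0,u]\ \text{ and }\ Y'\ge Y\text{ on }(u,T]\quad\Longrightarrow\quad Y'\ge Y\text{ on }[0,T].
\]
\end{definition}
Thus $(C_T)$ is the usual comparison property. We speak of \emph{comparison on all horizons} if $(C_u)$ holds for every $u$. This is the Volterra analogue of the property characterised for BSDEs by Hu and Peng \cite{HP}, the terminal datum at $u$ being the whole future of the solution.

We attach the following quantities to $g$, omitting $(t,s)$ on the right-hand sides:
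\begin{align*}
a_{ij}(t,s,w)&=\inf_{y,\,v,\ \lambda>0}\frac{g_i(y+\lambda e_j,v,w)-g_i(y,v,w)}\lambda\in[-L,L],\\
b_{ij}(t,s,w)&=\sup_{y,\,v,\ h\in\cH}\ \limsup_{\lambda\downarrow0}\frac{g_i(y,v,w)-g_i(y,v,w+\lambda he_j)}\lambda\in[0,\infty],\\
\Gamma_i(t,s)&=\sup_{y,\,v,\,w,\ h\in\cH,\ \lambda>0}\frac{g_i(y,v,w)-g_i(y,v+\lambda he_i,w)}\lambda\in[0,\infty].
\end{align*}
The functions $a_{ij}$ and $\Gamma_i$ are measurable and progressive, since countable dense sets suffice in their definitions. With $e^{-\infty}=0$, put
\[
m_i(t,s)=\exp\Big(-\int_t^s\Gamma_i(t,r)dr\Big).
\]
For smooth $g$, we have $b_{ij}=\sup_{y,v}\int\partial_{q_j}g_i\,d\nu$ if $\partial_{p_j}g_i=0$ and $\partial_{q_j}g_i\ge0$ for all $(y,v)$, and $b_{ij}=\infty$ otherwise.

Conditions on $g$ are required for a.e.\ $t$, for $ds\otimes d\mathbb P$-a.e.\ $(s,\omega)$, and for all values of the other variables and indices.
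\begin{itemize}
\item[(A)] The component $g_i$ depends on $v$ only through $v_i$. For every $k\ge0$ in $L^2(\nu)$,
\[
g_i(t,s,y,v+(0,k)e_i,w)-g_i(t,s,y,v,w)\ge-\int_{\R_0}k\,d\nu .
\]
\item[(B)] The driver is nondecreasing in $y$, that is, $a_{ij}\ge0$.
\end{itemize}
The first part of (A) is the diagonal condition of \cite{HP,WY}. The second is the jump condition introduced for BSDEs by Geiss and Steinicke \cite{GS}.

Let $\kappa:\triangle\to\R^{n\times n}$ be bounded, Borel and deterministic. Our third condition is the new one.
\begin{itemize}
\item[(D$_\kappa$)] There are functions $c_{ij}(t,s,w,\omega)$, which for each $t$ are $\mathcal B([t,T]\times H^n)\otimes\cF_t$-measurable, such that
\[
b_{ij}(t,s,w)\le c_{ij}(t,s,w)\le m_i(t,s)\,a_{ij}(t,s,w)-\kappa_{ij}(t,s).
\]
\end{itemize}
For deterministic $g$, this says that $\kappa_{ij}\le m_ia_{ij}-b_{ij}$. Define
\[
(\sK Y)(t)=\E_t\int_t^T\kappa(t,s)Y(s)ds,\qquad R=\sum_{l\ge1}\kappa^{(l)},
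\]
where $\kappa^{(1)}=\kappa$ and $\kappa^{(l+1)}(t,s)=\int_t^s\kappa^{(l)}(t,r)\kappa(r,s)dr$. The series converges uniformly, and $R$ is the \emph{resolvent} of $\kappa$. As in the solution formula of Hu and {\O}ksendal \cite{HO}, the tower property gives
\begin{equation}\label{res}
\big((I-\sK)^{-1}Y\big)(t)=Y(t)+\E_t\int_t^TR(t,s)Y(s)ds,\qquad Y\in L^2_{\mathbb F}.
\end{equation}

\begin{lemma}\label{key}
Assume (A), (B) and (D$_\kappa$). If $\psi'\ge\psi$ in $L^2_{\cF_T}$ and $Y'\ge Y$ in $L^2_{\mathbb F}$, then
\[
\Phi(\psi',Y')-\Phi(\psi,Y)\ge\sK(Y'-Y).
\]
\end{lemma}

\begin{proof}
Changing one coordinate at a time, we may assume that $Y'-Y=\eta e_j$ with $\eta\ge0$. Fix $i$, and fix $t$ outside a null set. Let $(P,V)$ and $(P',V')$ be the two solutions of (\ref{bsde}). Write
\[
w(s)=U^Y(s,t),\qquad w'(s)=U^{Y'}(s,t)=w(s)+h(s)e_j,\qquad \mu(s)=\E_t\eta(s).
\]
These variables are $\cF_t$-measurable. Apply Lemma \ref{jump} to the martingales $r\mapsto\E_r\eta(s)$ and use Fubini's theorem. We get, for a.e.\ $(s,\omega)$, that $h(s)\in\mu'\cH$ for all $\mu'>\mu(s)$. The difference of the $i$-th components of the drivers is $\phi_1+\phi_2$, where
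\begin{align*}
\phi_1(s)&=g_i(t,s,Y'(s),V(s),w'(s))-g_i(t,s,Y(s),V(s),w(s)),\\
\phi_2(s)&=g_i(t,s,Y'(s),V'(s),w'(s))-g_i(t,s,Y'(s),V(s),w'(s)).
\end{align*}

\emph{Step 1: a lower bound for $\phi_1$.} Fix $(s,\omega)$ and omit $(t,s)$. Put $y_\lambda=Y+\lambda\eta e_j$, $w_\lambda=w+\lambda he_j$ and $f(\lambda)=g_i(y_\lambda,V,w_\lambda)$. The function $f$ is Lipschitz, and for $\eps>0$
\[
\frac{f(\lambda+\eps)-f(\lambda)}\eps\ge\frac{g_i(y_\lambda,V,w_\lambda+\eps he_j)-g_i(y_\lambda,V,w_\lambda)}\eps+\eta\,a_{ij}(w_{\lambda+\eps}).
\]
As $\eps\downarrow0$, the first term on the right has lower limit at least $-\mu'c_{ij}(w_\lambda)$, for every $\mu'>\mu$. At a Lebesgue point of $\lambda\mapsto a_{ij}(w_\lambda)$, the second has upper limit at least $\eta a_{ij}(w_\lambda)$. Hence $f'(\lambda)\ge\eta a_{ij}(w_\lambda)-\mu c_{ij}(w_\lambda)$ for a.e.\ $\lambda$. Integration gives
\begin{equation}\label{phi1}
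\phi_1\ge\bar a\eta-\bar c\mu,\qquad \bar a=\int_0^1a_{ij}(w_\lambda)d\lambda\ge0,\qquad \bar c=\int_0^1c_{ij}(w_\lambda)d\lambda .
\end{equation}
Here $\bar c(s)$ is bounded and $\cF_t$-measurable, and $m_i\bar a-\bar c\ge\kappa_{ij}$.

\emph{Step 2: a nonnegative process.} Put $(\hat Z,\hat K)=V'_i-V_i$ and
\[
X(r)=P'_i(r)-P_i(r)+\int_r^T\bar c(s)\mu(s)ds,\qquad r\in[t,T].
\]
This process is adapted, because $\bar c\mu$ is $\cF_t$-measurable. Moreover $X(T)\ge0$ and
\begin{equation}\label{dX}
dX=-(\phi_1+\bar c\mu+\phi_2)dr+(\hat Z,\hat K)dW,\qquad \phi_1+\bar c\mu\ge\bar a\eta\ge0 .
\end{equation}
We show that $X\ge0$ by a variant of the argument in \cite{GS}. Let
\[
J(x,k)=((x+k)^-)^2-(x^-)^2+2x^-k\ge0 .
\]
It\^o's formula for $(X^-)^2$ yields
\[
\E(X(r)^-)^2\le\E\int_r^T\one_{\{X<0\}}\Big(-2X^-\phi_2-\hat Z^2-\int J(X,\hat K)d\nu\Big)ds .
\]
On $\{X<0\}$ we have $J(X,\hat K)=(\hat K\wedge X^-)^2+2X^-(\hat K-X^-)^+$. By (ii) and (A),
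\[
-\phi_2\le L\,\big|(\hat Z,\hat K\wedge X^-)\big|+\int(\hat K-X^-)^+d\nu .
\]
So the integrand above is at most $L^2(X^-)^2$, and Gronwall's lemma gives $X\ge0$.

\emph{Step 3: discounting.} By Step 2 and Lemma \ref{jump}, $(\hat Z,\hat K)(r)\in\lambda\cH$ for all $\lambda>X(r-)$. By (A) and the definition of $\Gamma_i$, it follows that $\phi_2(r)\ge-\Gamma_i(t,r)X(r)$ a.e.\ on $\{\Gamma_i<\infty\}$. Let
\[
\tau_l=T\wedge\inf\Big\{r\ge t:\int_t^r\Gamma_i(t,s)ds>l\Big\}.
\]
Then $\int_t^{\tau_l}\Gamma_i(t,s)ds\le l$, and $m_i(t,s)\le e^{-l}$ for $s>\tau_l$. The product rule on $[t,\tau_l]$ and (\ref{dX}) give
\[
X(t)=\E_t\Big[m_i(t,\tau_l)X(\tau_l)+\int_t^{\tau_l}m_i\,(\phi_1+\bar c\mu+\phi_2+\Gamma_iX)ds\Big]\ge\E_t\int_t^{\tau_l}m_i\bar a\eta\,ds .
\]
Let $l\to\infty$ and note that $\bar c\mu=\E_t[\bar c\eta]$. We obtain
\[
P'_i(t)-P_i(t)\ge\E_t\int_t^T(m_i\bar a-\bar c)\eta\,ds\ge\E_t\int_t^T\kappa_{ij}(t,s)\eta(s)ds,
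\]
which is the assertion.
\end{proof}

\begin{theorem}[Comparison Theorem]\label{main}
Let the driver $g$ satisfy (A) and (B).
\begin{itemize}
\item[(a)] Suppose that (D$_\kappa$) holds for a kernel $\kappa$ whose resolvent is a.e.\ nonnegative. Then $\psi'\ge\psi$ implies $Y'\ge Y$ for the M-solutions of (\ref{eq}).
\item[(b)] If (D$_\kappa$) holds with $\kappa=0$, then comparison holds on all horizons.
\end{itemize}
\end{theorem}

\begin{proof}
We use monotone iteration, as \cite{WY} does for Type-I equations.

(a) Put $\Psi(\psi,X)=(I-\sK)^{-1}\big(\Phi(\psi,X)-\sK X\big)$. The fixed points of $\Psi(\psi,\cdot)$ are those of $\Phi(\psi,\cdot)$. By Lemma \ref{key} and (\ref{res}), $\Psi$ is nondecreasing in $(\psi,X)$. The computation in Lemma \ref{contr} shows that $\sK$ has norm $O(\beta^{-1/2})$ for $\|\cdot\|_\beta$. Hence $\Psi(\psi,\cdot)$ is a contraction for large $\beta$. The Picard iterates for $\psi$ and $\psi'$, started from $0$, are ordered. So are their limits.

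(b) The process $Y$ is the fixed point of the contraction
\[
X\mapsto\one_{[0,u]}\Phi(\one_{[0,u]}\psi,X)+\one_{(u,T]}Y,
\]
and similarly for $Y'$. By Lemma \ref{key} with $\kappa=0$, this map is nondecreasing in $X$, in $\one_{[0,u]}\psi$ and in $\one_{(u,T]}Y$. We conclude as in (a).
\end{proof}

\begin{remark}\rm
The theorem also compares equations with different drivers $g^1\ge g\ge g^2$ and free terms $\psi^1\ge\psi^2$. Indeed, for $l=1,2$, the solution $(Y^l,U^l)$ is an M-solution for $g$ with free term $\psi^l(t)+\int_t^T(g^l-g)ds$, the integrand being evaluated along $(Y^l,U^l)$. The inequalities between the drivers are needed only along these solutions.
\end{remark}

\begin{remark}\rm
For a Type-I driver we have $b_{ij}=0$, so (B) implies (D$_0$). Under the hypotheses of \cite[Theorem 3.3]{A}, the difference of the two solutions solves a BSVIE with a nonnegative free term and a random linear driver $\alpha y+\beta z+\int\theta k\,d\nu$, where $\alpha\ge0$ and $\theta\ge-1+\eps$. That theorem is therefore a special case of ours, and $\theta\ge-1$ suffices.
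\end{remark}

\section{Dynamic risk measures by means of Type-II BSVIEs}

Let $n=1$. Define $\rho(t;\psi)=Y(t)$, where $(Y,U)$ is the M-solution of (\ref{eq}) with free term $-\psi$.

\begin{theorem}
Under the assumptions of Theorem \ref{main}(a), the following hold for $0\le t_0<u\le T$.
\begin{description}
\item[(i) Past independence:] If $\psi=\psi'$ on $[t_0,T]$, then $\rho(\cdot;\psi)=\rho(\cdot;\psi')$ on $[t_0,T]$.
\item[(ii) Monotonicity:] If $\psi\le\psi'$ on $[t_0,T]$, then $\rho(\cdot;\psi)\ge\rho(\cdot;\psi')$ on $[t_0,T]$.
\item[(iii) Convexity:] If $g$ is convex in $(y,v,w)$, then $\rho$ is convex in $\psi$.
\item[(iv) Translation:] Let $g=r(t,s)y+g_0(t,s,v,w)$ with $r$ deterministic, and let $D$ solve $D(t)=1+\int_t^Tr(t,s)D(s)ds$. Then $\rho(t;\psi+x)=\rho(t;\psi)-xD(t)$ for $x\in\R$.
\item[(v) Time consistency:] Let $\kappa=0$. If $\psi\le\psi'$ on $[t_0,u]$ and $\rho(\cdot;\psi)\ge\rho(\cdot;\psi')$ on $(u,T]$, then $\rho(\cdot;\psi)\ge\rho(\cdot;\psi')$ on $[t_0,T]$.
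\end{description}
\end{theorem}

\begin{proof}
(i) The value $\Phi(\psi,X)(t)$ involves only $\psi(t)$ and the restriction of $X$ to $[t,T]$. So the Picard iterates agree on $[t_0,T]$.

(ii), (v) By (i) we may assume that $\psi=\psi'$ on $[0,t_0)$. Then Theorem \ref{main} applies.

(iii) Let $\lambda\in[0,1]$, and take the convex combination with weights $\lambda$ and $1-\lambda$ of the solutions for $-\psi$ and $-\psi'$. It satisfies (\ref{M}). By the convexity of $g$, its free term is at least $-\lambda\psi-(1-\lambda)\psi'$. Apply Theorem \ref{main}(a).

(iv) The pair $(Y-xD,U)$ is the M-solution with free term $-\psi-x$.
\end{proof}

For example, let $\theta_1,\theta_2\ge0$ belong to $L^1(\nu)\cap L^2(\nu)$, and let $r$ be a constant. The driver
\[
g=rY(s)+\int_{\R_0}\big(\theta_1(\zeta)K(t,s,\zeta)^++\theta_2(\zeta)K(s,t,\zeta)^+\big)\nu(d\zeta)
\]
has all five properties if $\int\theta_2\,d\nu\le r\exp(-T\int\theta_1\,d\nu)$. Its last term charges for the rise in expected future risk that a jump at the present time would cause.

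\section{Necessity issues}

In this section $g$ is deterministic. We assume no regularity beyond (i) and (ii). We shall prescribe solutions and read off their free terms, a device used for BSDEs in \cite{WY}.

Put $g(t,s,\cdot)=0$ for $s<t$. Call $u\in(0,T)$ \emph{regular} if
\begin{equation}\label{reg}
\lim_{\eps\downarrow0}\frac1\eps\int_{u-\eps}^u\E\int_u^T|g(t,s,X(s))-g(u,s,X(s))|^2ds\,dt=0
\end{equation}
for every $X\in L^2([u,T]\times\Omega;\X)$. Almost every $u$ is regular. To see this, apply Lebesgue's differentiation theorem to the bounded maps $t\mapsto g(t,\cdot,x)\in L^2(0,T;\R^n)$, for $x$ in a countable dense subset of $\X$. This gives (\ref{reg}) when $X$ takes finitely many values in that subset. The general case follows from (ii).

A \emph{test} at $u$ consists of $h\in\cH$ and of the following square integrable processes on $[u,T]$:
\begin{itemize}
\item $\R^n$-valued $y$ and $\eta\ge0$, progressive for the filtration of the increments of $B$ and $N$ after $u$;
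\item $H^n$-valued predictable $v$ and $v'$, and an $H^n$-valued deterministic $w$.
\end{itemize}
Put $w'_j(s)=w_j(s)+\E[\eta_j(s)]h$, $X=(y,v,w)$, $X'=(y+\eta,v',w')$ and
\[
S=\int_u^T(v'-v)dW-\int_u^T\big[g(u,s,X'(s))-g(u,s,X(s))\big]ds .
\]
Let $L_0\in[0,L]$ be a Lipschitz constant of $g$ in $y$. We call the test \emph{special} if $\eta$ is deterministic and $\min_i\eta_i(t)\ge L_0\int_t^T|\eta(s)|ds$ on $[u,T]$.

\begin{lemma}\label{test}
Let $u$ be regular. Assume $(C_u)$, or assume $(C_T)$ and that the test is special. Then, with $C=C(L,T)$,
\begin{equation}\label{na}
x^-\le C\,\|(x+S_i)^-\|_{L^2(\Omega)}\qquad\text{for all }x\in\R\text{ and all }i.
\end{equation}
In particular, if $x+S_i\ge0$ a.s., then $x\ge0$.
\end{lemma}

\begin{proof}
Fix $\mathbf x\in\R^n$, and put
\[
\xi=\int_u^Tv\,dW-\int_u^Tg(u,s,X(s))ds,\qquad \xi'=\xi+(\mathbf x+S)^+ .
\]
Let $I_\eps=(u-\eps,u]$. Let $F$ solve $dF=F(t-)h\,dW$ on $I_\eps$, with $F(u-\eps)=1$. Then $F\ge0$ because $h\in\cH$, and $\E|F(t)-1|^2\le e^{|h|^2\eps}-1$ on $I_\eps$.

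Let $(Y_\eps,U_\eps)$ and $(Y'_\eps,U'_\eps)$ be the M-solutions for the driver $\one_{\{t\le u\}}g$ and the following free terms. On $[0,u]$ they are $\xi$ and $\xi'$. At $s>u$ they are
\[
y(s)+\int_{I_\eps}w(s)dW(r)\qquad\text{and}\qquad y(s)+\int_{I_\eps}w(s)dW(r)+F(u)\eta(s).
\]
These two variables are $\cF_s$-measurable. Hence they equal $Y_\eps(s)$ and $Y'_\eps(s)$, and $U_\eps(s,r)=U'_\eps(s,r)=0$ for $u<s<r$. Since $y$ and $\eta$ are independent of $\cF_u$,
\begin{equation}\label{Ueps}
U_\eps(s,t)=w(s),\qquad U'_\eps(s,t)=w(s)+F(t-)(w'(s)-w(s)),\qquad t\in I_\eps,\ s>u.
\end{equation}

Both pairs are also M-solutions for $g$, with free terms $\psi$ and $\psi'$ equal to $\xi$ and $\xi'$ on $[0,u]$. So $(C_u)$ gives $Y'_\eps\ge Y_\eps$. For a special test, we have $U'_\eps(s,t)=U_\eps(s,t)$ when $u<t<s$. Therefore
\[
\psi'_i(t)-\psi_i(t)\ge F(u)\Big(\eta_i(t)-L_0\int_t^T|\eta(s)|ds\Big)\ge0,\qquad t>u,
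\]
and $(C_T)$ gives $Y'_\eps\ge Y_\eps$ as well.

For $t\in I_\eps$, use (\ref{stab}) to compare $(Y'_\eps(t),U'_\eps(t,\cdot))$ with $(\mathbf x,v'\one_{(u,T]})$. This gives
\[
\E|Y'_\eps(t)-\mathbf x|^2\le e^{L^2T}\,\E\big|(\mathbf x+S)^-+r_1(t)+r_2(t)\big|^2,
\]
where
\begin{align*}
r_1(t)&=\int_t^ug(t,s,Y'_\eps(s),0,U'_\eps(s,t))ds,\\
r_2(t)&=\int_u^T\big[g(t,s,Y'_\eps(s),v'(s),U'_\eps(s,t))-g(u,s,X'(s))\big]ds .
\end{align*}
Write $[\varphi]_\eps^2=\eps^{-1}\int_{I_\eps}\E|\varphi(t)|^2dt$. By (ii) and (\ref{M}),
\[
[r_1]_\eps^2\le L^2(1+T)\,\eps\,[Y'_\eps]_\eps^2\le2L^2(1+T)\,\eps\,\big([Y'_\eps-\mathbf x]_\eps^2+|\mathbf x|^2\big).
\]
As $\eps\to0$, we have $Y'_\eps\to y+\eta$ in $L^2([u,T]\times\Omega)$. By (\ref{Ueps}), $U'_\eps(\cdot,t)\to w'$ in the same sense, uniformly in $t\in I_\eps$. Hence $[r_2]_\eps\to0$ by (\ref{reg}). It follows that
\[
\limsup_{\eps\to0}\,[Y'_\eps-\mathbf x]_\eps\le C\|(\mathbf x+S)^-\|_{L^2}.
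\]
The same argument gives $[Y_\eps]_\eps\to0$. Since $Y'_\eps\ge Y_\eps$, we have $|\mathbf x^-|\le|Y'_\eps-\mathbf x|+|Y_\eps|$. Thus $|\mathbf x^-|\le C\|(\mathbf x+S)^-\|_{L^2}$. To obtain (\ref{na}), take $\mathbf x_i=x$ and let the other coordinates tend to $+\infty$.
\end{proof}

The next lemma replaces differentiability of the driver.

\begin{lemma}\label{sel}
Let $\Xi$ be a finite measure space and $\emptyset\ne\mathcal D\subset\X$. Let $f:\Xi\times\X\to\R$ be measurable and $L$-Lipschitz in its second variable. Put
\[
f^*(r)=\sup_{x\in\X,\ \ell\in\mathcal D,\ \lambda>0}\frac{f(r,x)-f(r,x+\lambda\ell)}\lambda .
\]
For every real $\Lambda<\int_\Xi f^*$, there are measurable $x(r)\in\X$ and $\ell(r)\in\mathcal D$, taking finitely many values, such that the two-sided limit
\[
\gamma(r)=\lim_{\theta\to0}\frac{f(r,x(r))-f(r,x(r)+\theta\ell(r))}\theta
\]
exists a.e.\ and $\int_\Xi\gamma>\Lambda$. Moreover, $\gamma$ is bounded and $\gamma\le f^*$.
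\end{lemma}

\begin{proof}
The supremum may be taken over a countable set of triples, and each quotient is bounded in $r$. By monotone convergence, there is a measurable triple $(x_0(r),\ell(r),\lambda(r))$, taking finitely many values, whose quotient has integral greater than $\Lambda$. This quotient equals $\int_0^1\gamma_\tau(r)d\tau$, where $\gamma_\tau(r)$ is the above limit at the point $x_0(r)+\tau\lambda(r)\ell(r)$. For each $r$, that limit exists for a.e.\ $\tau$, since $f$ is Lipschitz along the segment. By Fubini's theorem, there is $\tau$ such that $\gamma_\tau$ exists a.e.\ and $\int_\Xi\gamma_\tau>\Lambda$. Finally, $|\gamma_\tau|\le L|\ell|$ and $\gamma_\tau\le f^*$.
\end{proof}

\begin{theorem}\label{nec}
Let $g$ be deterministic.
\begin{itemize}
\item[(a)] If $(C_T)$ holds, then (A) holds and $g$ does not depend on $p$, that is, on $Z(s,t)$.
\item[(b)] Comparison holds on all horizons if and only if (A) and (B) hold and
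\begin{equation}\label{sharp}
b_{ij}(t,s,w)\le\exp\Big(-\int_t^s\Gamma_i(t,r)dr\Big)\,a_{ij}(t,s,w).
\end{equation}
\end{itemize}
\end{theorem}

\begin{proof}
Fix a regular $u$. By separability and (ii), a.e.\ $s\in(u,T)$ is a Lebesgue point of $g(u,\cdot,x)$ for all $x\in\X$ simultaneously. We call such $s$ \emph{good}. Below, $J\subset(u,T)$ is an arbitrary interval. An inequality between integrals over every $J$, with constant arguments in $\X$, then holds between the integrands at every good $s$.

\emph{Step 1: $(C_T)$ implies (A).} Take $\eta=0$, constant $(y,v,w)$ and $v'=v+\one_J\ell e_j$, with $\ell\in H$. This test is special. Put
\[
d_i(s)=g_i(u,s,y,v+\ell e_j,w)-g_i(u,s,y,v,w).
\]
If $i\ne j$, then $S_i=-\int_Jd_i$, so $\int_Jd_i\ge0$ by Lemma \ref{test}. Replacing $(v,\ell)$ by $(v+\ell e_j,-\ell)$ gives equality. If $i=j$ and $\ell=(0,k)$ with $k\ge0$ integrable, then
\[
S_i+\int_J\Big(d_i(s)+\int k\,d\nu\Big)ds=\int_J\int k\,dN\ge0 .
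\]
So $\int_J(d_i+\int k\,d\nu)ds\ge0$. If $k$ is not integrable, there is nothing to prove.

\emph{Step 2: $(C_T)$ excludes $p$.} Take constant $y$ and $v=v'$, and $h=(p,0)$ with $p\in\R$. For deterministic $w(\cdot)$, let $\mathcal J(w)=\int_u^Tg(u,s,y,v,w(s))ds$. The functions
\[
\eta^0(s)=e^{2L\sqrt n\,(T-s)}(1,\dots,1),\qquad \eta^1=\eta^0+\one_Je_j
\]
give special tests. For both of them, Lemma \ref{test} yields $\mathcal J(w+\eta h)\ge\mathcal J(w)$ for all $w$, where $\eta h=(\eta_1h,\dots,\eta_nh)$. Since $-h\in\cH$ too, equality holds. Hence
\[
\mathcal J(w+\one_Jhe_j)=\mathcal J(w+\eta^1h-\eta^0h)=\mathcal J(w).
\]
Taking $w$ constant completes the proof of (a).

The sufficiency in (b) is Theorem \ref{main}(b) with $c_{ij}=m_ia_{ij}$. From now on we assume comparison on all horizons.

\emph{Step 3: (B) holds.} Take constant $(y,v,w)$, $v'=v$, $h=0$ and $\eta=\lambda\one_Je_j$ with $\lambda>0$. Lemma \ref{test} gives $\int_J[g(u,s,y+\lambda e_j,v,w)-g(u,s,y,v,w)]ds\ge0$.

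\emph{Step 4: a finite difference form of (\ref{sharp}).} Fix a good $s$, indices $i,j$, a direction $h\in\cH$ and $\lambda>0$. Fix two points $(y,v,w)$ and $(y^*,v^*,w)$ of $\X$ with the same $w$, and a real $\Lambda<\int_u^s\Gamma_i(u,r)dr$.

Apply Lemma \ref{sel} to $g_i(u,\cdot)$ on $(u,s]$, with the directions $(0,\ell e_i,0)$, $\ell\in\cH$. We obtain deterministic $x(r)$, $\ell(r)\in\cH$ and $\gamma(r)$. Let
\[
dG(r)=G(r-)\big(\gamma(r)dr+\ell(r)dW(r)\big),\qquad G(u)=1 .
\]
Then $G$ is nonnegative and square integrable, and $\E G(s)=\exp\int_u^s\gamma\,dr>e^\Lambda$. For $\pi\in(0,1)$ put
\begin{align*}
\theta_\pi&=\lambda\,\E[(\pi G(s))\wedge1],\\
\alpha&=g_i(u,s,y+\lambda e_j,v,w+\theta_\pi he_j)-g_i(u,s,y,v,w),\\
\alpha^*&=g_i(u,s,y^*,v^*,w)-g_i(u,s,y^*,v^*,w+\theta_\pi he_j),
\end{align*}
and $\sigma=(\alpha+\alpha^*)^+$. We claim that
\begin{equation}\label{claim}
\alpha^*\le\pi\sigma .
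\end{equation}

Let $\delta>0$ be small, let $\mathcal N$ be the standard normal distribution function, and put
\[
A=\big\{\mathcal N\big(\delta^{-1/2}(B(s+\delta)-B(s))\big)\le\pi G(s)\big\}.
\]
By martingale representation, $\one_A=(\pi G(s))\wedge1+\int_s^{s+\delta}\chi\,dW$ with $\E\int|\chi|^2dr\le1$. Define a test with direction $h$ as follows.
\begin{itemize}
\item On $(u,s]$: $X(r)=x(r)$, $\eta=0$ and $v'(r)-v(r)=\delta\pi\sigma G(r-)\ell(r)e_i$.
\item On $(s,s+\delta]$: $X=0$, $\eta=0$ and $v'(r)=\delta\sigma\chi(r)e_i$.
\item On $(s+\delta,s+2\delta]$: $X=(y,v,w)$ on $A$ and $X=(y^*,v^*,w)$ on $A^c$, with $\eta=\lambda\one_Ae_j$ and $v'(r)=v(r)$.
\item On $(s+2\delta,T]$: all the processes vanish.
\end{itemize}
The third component of $X$ is deterministic, as required. On the third interval, $w'=w+\theta_\pi he_j$. Up to errors tending to $0$ in $L^2(\Omega)$ as $\delta\to0$, the first three intervals contribute to $S_i/\delta$ the amounts
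\[
\pi\sigma(G(s)-1),\qquad \sigma\big(\one_A-(\pi G(s))\wedge1\big),\qquad \alpha^*-(\alpha+\alpha^*)\one_A .
\]
For the first, we use the definition of $\gamma$ and dominated convergence. For the second, the driver term has norm at most $L\sigma\sqrt\delta$. For the third, we use that $s$ is good.

The sum of the three amounts is at least $\alpha^*-\pi\sigma$. With $x=\delta(\pi\sigma-\alpha^*)$, the right-hand side of (\ref{na}) is therefore $o(\delta)$. This proves (\ref{claim}).

\emph{Step 5: conclusion.} The function $\pi\mapsto\theta_\pi$ is continuous and positive. As $\pi\downarrow0$, it tends to $0$, and $\theta_\pi/\pi\to\lambda\E G(s)>\lambda e^\Lambda$. By Step 3, $\sigma$ tends to $g_i(u,s,y+\lambda e_j,v,w)-g_i(u,s,y,v,w)\ge0$. Dividing (\ref{claim}) by $\theta_\pi$ and omitting $(u,s)$, we get
\[
\limsup_{\theta\downarrow0}\frac{g_i(y^*,v^*,w)-g_i(y^*,v^*,w+\theta he_j)}\theta\le e^{-\Lambda}\,\frac{g_i(y+\lambda e_j,v,w)-g_i(y,v,w)}\lambda .
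\]
Take the supremum over $(y^*,v^*,h)$ and the infimum over $(y,v,\lambda)$. Then let $\Lambda\uparrow\int_u^s\Gamma_i(u,r)dr$. This gives (\ref{sharp}) at $(u,s)$.
\end{proof}

\begin{remark}\rm
If $g_i(t,r,\cdot)$ depends on $z_i$, or is not nondecreasing in $k_i$, then $\Gamma_i(t,r)=\infty$. Suppose that this happens for a set of $r\in(t,s)$ of positive measure. Then (\ref{sharp}) forces $g_i(t,s,\cdot)$ to be free of $K(s,t,\cdot)$, however fast it grows in $y$.
\end{remark}

\begin{remark}\rm
Theorem \ref{nec} does not hold for all random drivers. For $n=1$ and $g=\sin(B(s)-B(t))\,p$, conditioning (\ref{eq}) on $\cF_t$ gives $Y(t)=\E_t\psi(t)$. So comparison holds on all horizons, although $g$ depends on $p$.
\end{remark}

\subsection{Drivers which do not depend on $Y$}

These are the drivers used in \cite{A} to construct translation invariant risk measures. In the deterministic case, that construction has no monotone Type-II extension.

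\begin{corollary}
A deterministic driver which does not depend on $y$ has property $(C_T)$ if and only if it satisfies (A) and does not depend on $w$.
\end{corollary}

\begin{proof}
Sufficiency follows from Theorem \ref{main}. Conversely, (A) holds by Theorem \ref{nec}(a). Since $L_0=0$, the tests with $\eta=\lambda\one_Je_j$ are special. With constant $(y,v,w)$ and $v'=v$, they give $g(u,s,v,w+\lambda he_j)\ge g(u,s,v,w)$ for all $\lambda>0$, $h\in\cH$ and good $s$. The set $\bigcup_{\lambda>0}\lambda\cH$ is dense in $H$. So the inequality holds for every increment of $w_j$, and $g$ is constant in $w_j$.
\end{proof}

\subsection{Drivers with separated variables}

We now show that the resolvent condition in Theorem \ref{main}(a) is exact as well. Let $n=1$ and
\begin{equation}\label{gsep}
g=a(t,s)y+f_1(t,s,k)+f_2(t,s,q),
\end{equation}
where $a\ge0$, and $f_1,f_2$ are nondecreasing in their last variable. Put $\Gamma=\Gamma_1$ and $b(t,s)=\sup_wb_{11}(t,s,w)$. Integration along segments shows that
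\[
b(t,s)=\sup_{q,\ \ell\ge-1,\ \lambda>0}\frac{f_2(t,s,q)-f_2(t,s,q+\lambda\ell)}\lambda ,
\]
and $\Gamma$ is given by the same formula with $f_1$. We assume that $\Gamma$ and $b$ are bounded. This is automatic when $\nu$ is finite.

\begin{theorem}\label{sep}
The driver (\ref{gsep}) has property $(C_T)$ if and only if the resolvent of
\[
\kappa(t,s)=a(t,s)\exp\Big(-\int_t^s\Gamma(t,r)dr\Big)-b(t,s)
\]
is nonnegative a.e.\ on $\triangle$.
\end{theorem}

\begin{proof}
Sufficiency is Theorem \ref{main}(a) with $c_{11}=b$.

Assume $(C_T)$, and choose sets $A_l\uparrow\R_0$ with $\nu(A_l)<\infty$. If $\ell\in L^2(\nu)$ and $\ell\ge-1$, then $\ell\one_{A_l}\ge-\one_{A_l}$ and $\ell\one_{A_l}\to\ell$. By the monotonicity of $f_1$ and $f_2$, the suprema restricted to the single direction $-\one_{A_l}$ therefore increase to $\Gamma$ and $b$.

Lemma \ref{sel} on $\triangle$ now gives functions $k_l(t,s)$ and $q_l(t,s)$, taking finitely many values, at which $f_1$ and $f_2$ have derivatives $\gamma_l(t,s)$ and $b_l(t,s)$ in the direction $\one_{A_l}$. They can be chosen so that
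\[
0\le\gamma_l\le\Gamma,\qquad 0\le b_l\le b,\qquad (\gamma_l,b_l)\to(\Gamma,b)\ \text{ in }L^1(\triangle).
\]
Define $\kappa_l$ like $\kappa$, with $(\gamma_l,b_l)$ in place of $(\Gamma,b)$, and let $\sK_l$ be the corresponding operator. Then $\kappa_l\to\kappa$ in $L^2(\triangle)$. Hence $(I-\sK_l)^{-1}\to(I-\sK)^{-1}$ as operators on $L^2(0,T)$.

Fix $l$ and $\varphi\ge0$ in $L^2(0,T)$. We show that $\eta=(I-\sK_l)^{-1}\varphi$ is nonnegative. Put
\[
F(t)=e^{\nu(A_l)t}\,\one_{\{N((0,t]\times A_l)=0\}},\qquad
\Theta(t,r)=\int_r^Ta(t,s)e^{-\int_r^s\gamma_l(t,\tau)d\tau}\eta(s)ds .
\]
The process $F$ is a bounded martingale, with $dF=-F(t-)\tilde N(dt,A_l)$. For $\eps\ge0$, let $Z^\eps=0$ and, for $t<s$,
\begin{align*}
Y^\eps(s)&=\int_0^s\!\int_{\R_0}q_l(r,s)(\zeta)\tilde N(dr,d\zeta)+\eps\eta(s)F(s),\\
K^\eps(s,t)&=q_l(t,s)-\eps\eta(s)F(t-)\one_{A_l},\\
K^\eps(t,s)&=k_l(t,s)-\eps\Theta(t,s)F(s-)\one_{A_l}.
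\end{align*}
Relation (\ref{M}) holds, so this is the M-solution for some free term $\psi^\eps$. By dominated convergence, $(\psi^\eps-\psi^0)/\eps$ tends in $L^2_{\cF_T}$ to
\[
F(t)\Big(\eta(t)+\int_t^Tb_l(t,s)\eta(s)ds\Big)+\int_t^T\big(\gamma_l(t,s)\Theta(t,s)-a(t,s)\eta(s)\big)F(s)ds+\int_t^T\Theta(t,s)dF(s).
\]
By the product rule for $s\mapsto\Theta(t,s)F(s)$, the last two terms add up to $-\Theta(t,t)F(t)$. So the limit is $F\cdot(\eta-\sK_l\eta)=F\varphi\ge0$.

Consequently $\|\psi^\eps\vee\psi^0-\psi^\eps\|_0=o(\eps)$. The solution with free term $\psi^\eps\vee\psi^0$ dominates $Y^0$ by $(C_T)$. It is at distance $o(\eps)$ from $Y^\eps$ by Lemma \ref{contr}. Hence $\eta F\ge0$, and $\eta\ge0$ because $\E F(t)=1$.

Letting $l\to\infty$, we see that $(I-\sK)^{-1}$ preserves nonnegativity. Taking $\varphi=\one_J$ in (\ref{res}) gives $\int_JR(t,s)ds\ge0$ for a.e.\ $t$ to the left of $J$. Since this holds for all rational intervals $J$, we have $R\ge0$ a.e.
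\end{proof}

\begin{corollary}
Suppose that the driver (\ref{gsep}) does not depend on $(t,s)$, and that $b,\Gamma>0$.
\begin{itemize}
\item[(a)] For a given $T$, comparison holds on all horizons $u\le T$ if and only if $a\ge be^{\Gamma T}$.
\item[(b)] The equation on $[0,T]$ has property $(C_T)$ for every $T>0$ if and only if
\[
\sqrt a\ge\sqrt b+\sqrt\Gamma .
\]
\end{itemize}
\end{corollary}

\begin{proof}
Part (a) is Theorem \ref{nec}(b). For (b), the resolvent is a function of $s-t$, with Laplace transform
\[
\hat R(\lambda)=\frac{(a-b)\lambda-b\Gamma}{\lambda^2-(a-b-\Gamma)\lambda+b\Gamma}.
\]
The roots of the denominator have product $b\Gamma>0$. If they are not real, then $R$ changes sign. If both are negative, then $\int_0^\infty R=\hat R(0)=-1$. If they satisfy $0<\lambda_1\le\lambda_2$, then $a-b=\lambda_1+\lambda_2+\Gamma>0$ and
\[
\hat R(\lambda)=\frac{a-b}{\lambda-\lambda_1}+\frac{\lambda_2(\lambda_2+\Gamma)}{(\lambda-\lambda_1)(\lambda-\lambda_2)},
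\]
so $R>0$. This last case occurs exactly when $a-b-\Gamma\ge2\sqrt{b\Gamma}$. Apply Theorem \ref{sep}.
\end{proof}

In particular, $(C_T)$ is strictly weaker than comparison on all horizons. For a general deterministic Type-II driver, Theorems \ref{main}(a) and \ref{nec}(a) give a sufficient and a necessary condition for $(C_T)$ alone. We do not have an exact criterion in that generality.

\begin{thebibliography}{99}
\bibitem{A} N. Agram, Dynamic risk measure for BSVIE with jumps and semimartingale issues, arXiv:1803.01238.
\bibitem{GS} C. Geiss and A. Steinicke, Existence, uniqueness and comparison results for BSDEs with L\'evy jumps in an extended monotonic generator setting, \emph{Probab. Uncertain. Quant. Risk} 3 (2018); arXiv:1711.01449.
\bibitem{HO} Y. Hu and B. {\O}ksendal, Linear Volterra backward stochastic integral equations, \emph{Stochastic Process. Appl.} 129 (2019), 626--633.
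\bibitem{HP} Y. Hu and S. Peng, On the comparison theorem for multidimensional BSDEs, \emph{C. R. Math. Acad. Sci. Paris} 343 (2006), 135--140.
\bibitem{Lu} W. Lu, Backward stochastic Volterra integral equations associated with a L\'evy process and applications, arXiv:1106.6129.
\bibitem{OR} L. Overbeck and J. A. L. R\"oder, Path-dependent backward stochastic Volterra integral equations with jumps, differentiability and duality principle, \emph{Probab. Uncertain. Quant. Risk} 3 (2018).
\bibitem{PP} E. Pardoux and S. Peng, Adapted solution of a backward stochastic differential equation, \emph{Systems Control Lett.} 14 (1990), 55--61.
\bibitem{Po} A. Popier, Backward stochastic Volterra integral equations with jumps in a general filtration, \emph{ESAIM Probab. Stat.} 25 (2021); arXiv:2002.06992.
\bibitem{QS} M.-C. Quenez and A. Sulem, BSDEs with jumps, optimization and applications to dynamic risk measures, \emph{Stochastic Process. Appl.} 123 (2013), 3328--3357.
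\bibitem{Ren} Y. Ren, On solutions of backward stochastic Volterra integral equations with jumps in Hilbert spaces, \emph{J. Optim. Theory Appl.} 144 (2010), 319--333.
\bibitem{RG} E. Rosazza Gianin, Risk measures via $g$-expectations, \emph{Insurance Math. Econom.} 39 (2006), 19--34.
\bibitem{WS} T. Wang and Y. Shi, Solvability of general backward stochastic Volterra integral equations with non-Lipschitz conditions, arXiv:1001.3557.
\bibitem{WY} T. Wang and J. Yong, Comparison theorems for some backward stochastic Volterra integral equations, \emph{Stochastic Process. Appl.} 125 (2015), 1756--1798; arXiv:1208.2064.
\bibitem{Y07} J. Yong, Continuous-time dynamic risk measures by backward stochastic Volterra integral equations, \emph{Appl. Anal.} 86 (2007), 1429--1442.
\bibitem{Y08} J. Yong, Well-posedness and regularity of backward stochastic Volterra integral equations, \emph{Probab. Theory Related Fields} 142 (2008), 21--77.
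\end{thebibliography}

\end{document}
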